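# Crowd Learning with Colluding Workers: Certifying Accuracy under Limited Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—A platform that cannot verify answers infers its workers' accuracy from their agreement. We ask whether the workers can fake this evidence. We consider $T$ independent uniform binary tasks and a large but fixed crowd, with independent errors and i.i.d. private accuracy levels. Each report may depend arbitrarily on all of its author's signals. For workers who do not communicate, we prove two results that hold except with exponentially small probability. First, agreement can exceed the honest level on almost every task only if the majority answers lie in a fixed list of $2^{\lambda T}$ strings, where $\lambda>0$ is arbitrarily small. Second, suppose accuracy levels are bounded away from $1/2$ and their mean is bounded away from $1$. Then reaching the honest level on almost every task with nearly incompressible answers forces the majority answers to be close to a signed permutation of the true solutions. For finitely many accuracy levels above $1/2$, we obtain an audit that learns the accuracy distribution under every collusion that pays at least as well as honesty. The workers may choose their plan from a known catalog of $2^{RT}$ plans, for any $R<1$, and may exchange a small constant fraction of a bit per task. The audit gives no interim feedback and is not computationally efficient. At $R=1$, no audit can certify accuracy.**

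## I. Introduction

### A. Motivations

In information elicitation without verification (IEWV), agreement among workers stands in for ground truth. Huang, Yu, Huang, and Berry [1] use majority voting to learn the distribution of workers' private accuracy levels. They observe that workers could profit from always giving the same answer. Since online workers communicate very little, they assume that each worker either reports or flips her estimate of the current task.

Lack of communication does not imply this restriction. Workers who see the same sequence of tasks can follow an agreed answer string. They can also compute each answer from many tasks, favoring those on which they are confident. With heterogeneous accuracy, the second method raises the average size of the majority above its honest value (Section VI).

Similar restrictions are standard in multi-task peer prediction [2]–[4], where one reporting rule is applied separately to every task. Secretly shuffling the tasks can justify this, but shuffling is unavailable when everyone receives the same task at the same time. More general strategies are studied in [5], [6]. In particular, Frongillo [6] shows that a fixed answer string earns more than honesty in Kong's determinant mechanism. This leaves two basic questions:

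- Is there a measure of agreement that can be inflated *only* by essentially memorizing the answers?
- If the answers are not memorized and agreement is at the honest level, must they be the answers to the actual tasks?

We answer both questions positively for large crowds in the signal model of [1]. The platform should examine the agreement reached on *almost every* task, rather than the average agreement.

The closest mathematical work concerns non-interactive simulation, where separated parties try to imitate a different source. Maximal correlation [7] and hypercontractivity [8] give necessary conditions. For example, the maximal correlation of two workers is $\mathbb E(2p-1)^2$, where $p$ is the accuracy level, so it does not prevent them from overstating $\mathbb E p$. Berg, Shayevitz, Kim, and Wang [9] conjecture that two parties with no common part can simulate only what they can simulate symbol by symbol. They also prove a rigidity theorem for the doubly symmetric binary source. Our Corollary 1 and Theorem 2 are many-party counterparts for heterogeneous accuracy, and they do not settle the two-party conjecture. Correlation distillation [10], [11] studies the probability of agreement, for which combining samples can help.

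### B. Key Contributions

- *A limit on fake agreement*: At any confidence threshold, a large non-communicating crowd can beat the honest score on almost all tasks only with answers from a short list (Theorem 1). Under limited coordination, it can therefore imitate exactly those crowds that it can imitate task by task (Corollary 1).
- *Agreement implies truth up to symmetry*: Suppose accuracy is bounded away from $1/2$ and its mean from $1$. Nearly incompressible answers that reach the honest majority size on almost all tasks are close to the true solutions, up to reordering and sign changes (Theorem 2).
- *Learning under collusion*: For finitely many accuracy levels and little communication, an audit certifies and learns the accuracy distribution against any known catalog of rate below one bit per task (Theorem 3). This threshold is exact (Proposition 1).

Section II gives the model and Section III the mechanism. Sections IV and V treat the workers and the platform. Section VI gives examples, and Section VII concludes. The main proofs are in the Appendix.

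## II. Model

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N$ workers and $T$ tasks. The solution vector $x$ is uniform on $\{\pm1\}^T$. On task $t$, worker $i$ has a *signal* $(p_{i,t},e_{i,t})$. The accuracy levels $p_{i,t}$ are i.i.d. from a distribution $F$ on $[1/2,1]$ with mean $\bar p$, independently of $x$. Each estimate $e_{i,t}$ independently equals $x_t$ with probability $p_{i,t}$, and equals $-x_t$ otherwise.

Workers observe nothing else about a task. In particular, they do not share the cheap signals studied in [12].

*2) Reporting Plans:* A report is a pair $(\hat p_{i,t},\hat x_{i,t})\in[1/2,1]\times\{\pm1\}$. A *plan* gives each worker an arbitrary map from her $T$ signals and independent private coins to her $T$ reports. This includes all online strategies without communication or feedback. The *honest* plan reports each signal unchanged.

*3) Agreement Scores:* Let $Z_t$ be the majority of the $\hat x_{i,t}$, with ties going to $+1$. Let $m_t$ be the fraction of workers who report $Z_t$. For a threshold $q\in[1/2,1)$, define
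$$s_t(q)=\frac1N\sum_i \mathbf 1\{\hat p_{i,t}\ge q\}\big(\mathbf 1\{\hat x_{i,t}=Z_t\}-q\big),\qquad S_F(q)=\mathbb E_{p\sim F}(p-q)_+ .$$
Thus a worker who claims accuracy at least $q$ *bets* on her answer. She gains $1-q$ if it matches the majority and loses $q$ otherwise. In a large honest crowd with $\bar p>1/2$, we have $s_t(q)\approx S_F(q)$ on almost every task. The function $S_F$ determines $F$, and $s_t(1/2)=m_t-1/2$.

*4) Worker Payoff:* When discussing incentives, we follow [1] and assume $p_{i,t}\ge p^{\rm high}>p^{\rm low}>1/2$. Obtaining $e_{i,t}$ costs $c$. A worker who declines to pay receives an estimate of accuracy $p^{\rm low}$ instead. Such an estimate can be produced by adding noise to $e_{i,t}$, so plans include shirking.

A worker's payoff is her average reward minus her average cost per task. A profile is an $\epsilon$-BNE if no unilateral deviation gains more than $\epsilon$ in expectation.

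### B. Interactions between Workers and Platform

We first formalize memorization.

**Definition 1.** *Given a plan and $F$, a string $z\in\{\pm1\}^T$ is $\lambda$-likely if $P(Z=z)\ge2^{-\lambda T}$.*

There are at most $2^{\lambda T}$ such strings, and they are determined before the tasks are drawn.

**Definition 2.** *Fix a catalog $\mathcal C$ of at most $2^{RT}$ plans. In an $(R,\kappa)$-collusion, the workers first choose a shortlist of at most $2^{\kappa T}$ plans from $\mathcal C$, possibly using shared randomness. Then $x$, the signals, and the private coins are drawn. A coordinator who sees all of them selects the plan from the shortlist.*

The catalog could contain all plans computed by programs shorter than $RT$ bits. The coordinator subsumes any interactive protocol with a $\kappa T$-bit transcript, since fixing the transcript gives a plan.

The platform knows $\mathcal C$ but not $F$, and it sees only the reports. As in [1], it estimates $F$ by the empirical distribution $\tilde F$ of the $NT$ accuracy reports. Its regret is $\sup_p|\tilde F(p)-F(p)|$.

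## III. Audited Crowd Learning Mechanism

For the mechanism only, we assume that true and reported accuracy levels lie in a known finite set $\mathcal G\subset[p^{\rm high},1]$. The parameters are $\gamma,\rho,\lambda,K$, with $1/(2\gamma)$ an integer.

> **Mechanism 1** Audited Crowd Learning
>
> **Initialization:** Let $\mathcal Q=\{\frac12,\frac12+\gamma,\dots,1-\gamma\}$. Let $\mathcal B$ contain every string that is $\lambda$-likely for some plan in $\mathcal C$ and some distribution on $\mathcal G$.
>
> **Step 1 (Collecting Reports):** Collect the reports on all $T$ tasks, giving no feedback.
>
> **Step 2 (Auditing):** Accept if $Z\notin\mathcal B$ and, for each $q\in\mathcal Q$, all but $\rho T$ tasks satisfy $|s_t(q)-S_{\tilde F}(q)|\le\gamma$.
>
> **Step 3 (Paying Rewards):** After rejection, pay nothing. After acceptance, pay worker $i$ for task $t$ the amount
> $$\frac{K}{|\mathcal Q|}\sum_{q\in\mathcal Q,\ q\le\hat p_{i,t}}\big(\mathbf 1\{\hat x_{i,t}=Z_t\}-q\big).$$

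**Step 1** withholds feedback because telling workers whether they matched the majority gives them a shared random bit per task. **Step 3** is the usual representation of a proper scoring rule as a mixture of bets [13]. An unconditional base wage makes the payments nonnegative without changing incentives.

## IV. Worker Decisions

This section describes what any plan can achieve, regardless of rewards. We begin with inflated agreement.

**Theorem 1.** *For all $\gamma,\lambda\in(0,1)$ there are $\rho,\kappa>0$ and $N_0$ such that the following holds. For all $N\ge N_0$, all $T$, all $F$, all $q\in[1/2,1)$, and every plan,*
$$P\big(s_t(q)\ge S_F(q)+\gamma\text{ on all but }\rho T\text{ tasks, and }Z\text{ is not }\lambda\text{-likely}\big)\le2\cdot2^{-\kappa T}.$$
*The quantities $1/\rho$, $1/\kappa$, and $N_0$ are polynomially bounded in $1/\gamma$ and $1/\lambda$.*

The reason is that an inflated score makes $Z$ too robust. We show that erasing one true solution cannot hide $Z_t$. Erasing a random $\delta$-fraction of the solutions then hides only an $O(\delta^2)$-fraction of $Z$. However, such an erasure must hide about a $\delta$-fraction of the entropy of $Z$. Hence that entropy is small.

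Theorem 1 determines which crowds can be impersonated.

**Corollary 1.** *Let $F,G$ be distributions on $[1/2,1]$, and let $R<1$.*

*(a) If $S_G\le S_F$ on $[1/2,1]$, an $F$-crowd can exactly reproduce the law of an honest $G$-crowd's reports, task by task.*

*(b) Otherwise, there are $\kappa>0$ and $N_0$ such that, for odd $N\ge N_0$, the reports of every $(R,\kappa)$-collusion have total variation distance $1-2^{-\Omega(T)}$ from that law.*

Next, we consider crowds that merely reach the honest level. A *signed permutation* is a map $\pi(x)_t=\sigma_tx_{j_t}$, where $\sigma_t=\pm1$ and $t\mapsto j_t$ is a permutation. We write $d$ for Hamming distance.

**Theorem 2.** *Fix $1/2<p^{\rm high}\le p^{\max}<1$ and $\epsilon\in(0,1)$. There are $\beta,\gamma,\rho,\kappa>0$ and $N_0,T_0$ with the following property. Let $N\ge N_0$ and $T\ge T_0$, and let $F$ be supported on $[p^{\rm high},1]$ with $\bar p\le p^{\max}$. For every plan, there is a set $\Pi$ of at most $2^{\epsilon T}$ signed permutations such that the following implication holds with probability at least $1-4\cdot2^{-\kappa T}$:*

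*If $m_t\ge\bar p-\gamma$ on all but $\rho T$ tasks and $Z$ is not $(1-\beta)$-likely, then $d(Z,\pi(x))\le\epsilon T$ for some $\pi\in\Pi$.*

The set $\Pi$ does not depend on $x$. Signed permutations cannot be excluded, because applying the same one to every worker's honest reports leaves their joint law unchanged.

## V. Platform's Reward Design

We now give the guarantees of Mechanism 1.

**Theorem 3.** *Fix $R<1$, $\lambda\in(0,1-R)$, $\epsilon>0$, and the model constants $c,p^{\rm low},p^{\rm high},\mathcal G$. There are $\gamma,\rho\in(0,\epsilon]$, $K,\kappa>0$, and $N_0$ such that the following holds for every odd $N\ge N_0$, all sufficiently large $T$, every catalog of at most $2^{RT}$ plans, and every $F$ on $\mathcal G$.*

*(a) Honest effort and reporting is accepted with probability at least $1-\epsilon$ and is an $\epsilon$-BNE.*

*(b) Under every $(R,\kappa)$-collusion, the probability that the audit accepts while $\sup_q(S_{\tilde F}(q)-S_F(q))>\epsilon$ is at most $2^{-\kappa T}$.*

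*(c) Every $(R,\kappa)$-collusion whose expected average payoff is at least the honest one is accepted with probability at least $1-\epsilon$ and has expected regret at most $\epsilon$.*

Part (b) assumes no rationality: an accepted estimate does not materially overstate the crowd's quality. Workers can always understate it by adding noise, and part (c) shows that this costs them money. For small catalogs, the answers are controlled as well.

**Corollary 2.** *Fix $\epsilon\in(0,1)$, $p^{\max}\in[p^{\rm high},1)$, and the model constants. There are $R,\kappa>0$ and mechanism parameters such that the following holds for large odd $N$, large $T$, and every $F$ on $\mathcal G$ with $\bar p\le p^{\max}$. Under every collusion as in Theorem 3(c), with probability at least $1-\epsilon$, we have $d(Z,\pi(x))\le\epsilon T$ for one of at most $2^{\epsilon T}$ signed permutations fixed before the tasks are drawn.*

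## VI. Examples

### A. Impact of Prior Coordination

**Proposition 1.** *For all $F$ and $G$, there is a catalog and a $(1,0)$-collusion whose reports have exactly the law of an honest $G$-crowd's reports.*

*Proof.* For each $z\in\{\pm1\}^T$, take the plan in which each worker privately generates $G$-signals about $z$ and reports them. The workers choose $z$ uniformly. ∎

This is the construction underlying Wyner's common information [14]. At $R=1$, any audit that accepts an honest, accurate crowd also accepts an inaccurate crowd that imitates it.

### B. Impact of Averaging over Tasks

Let $p=1$ with probability $1/4$ and $p=0.52$ otherwise, so $\bar p=0.64$. Divide the tasks into triples. On all three tasks of a triple, each worker reports the majority of those estimates in the triple that have $p=1$, breaking ties by a coin. This is a standard strategy for distillation with erasures [11].

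Her answer equals the majority of the three true solutions with probability $101/128$ if they are unanimous, and $77/128$ otherwise. As odd $N$ grows,
$$\mathbb E\,m_t\to\tfrac14\cdot\tfrac{101}{128}+\tfrac34\cdot\tfrac{77}{128}=\tfrac{83}{128}>0.64 .$$
Moreover, $Z$ is uniform on $2^{T/3}$ strings, so it is never $\lambda$-likely for $\lambda<1/3$. Theorem 1 is therefore false for the average score. The manipulation shows up in the three quarters of the tasks whose majorities are too small.

## VII. Conclusion

In the model of [1], a large crowd's agreement on almost every task certifies its accuracy under limited coordination, without any task-by-task restriction on strategies. With little communication, the exact limit on prior coordination is one bit per task.

Our constants are far from practical, and the blacklist can be exponentially large. The best crowd size, the largest tolerable communication rate, and efficient audits for natural catalogs remain open.

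## Appendix

Entropy $H$, mutual information $I$, and binary entropy $h$ are in bits. Relative entropy $D$ is in nats.

### A. Reduction to One Worker with Short Advice

Fix $q\in[1/2,1)$. Put $S=S_F(q)$ and $\Delta=S/(1-q)$.

**Lemma 1.** *A worker whose accuracy is $1$ with probability $\Delta$, and $q$ otherwise, can generate $F$-signals using private coins.*

*Proof.* Couple $p\sim F$ with a flag that is raised with conditional probability $(p-q)_+/(1-q)$. The flag has probability $\Delta$. The worker identifies it with the event that her accuracy is $1$, and draws $p$ conditionally on the flag's value. Given $p$, her estimate is correct with probability $\max(p,q)$. If $p<q$, she flips it with the probability that reduces its accuracy to $p$. ∎

In Theorems 1 and 2 we may thus assume, without changing the joint law of $x$ and the reports, that signals take four values. These are a sure estimate $a!$ or an unsure estimate $a?$, for $a=\pm1$. Given solution $a$, their law is
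$$W_a(a!)=\Delta,\qquad W_a(a?)=(1-\Delta)q,\qquad W_a((-a)?)=\omega:=(1-\Delta)(1-q)\le\tfrac12.$$
Write $W_x=\bigotimes_jW_{x_j}$.

A *betting strategy* is a randomized map from a signal vector $y$ to bets in $\{+1,0,-1\}^T$, where $0$ means no bet. Encode the bets by $u\in\{0,1\}^{2T}$, where $u_t^a=1$ indicates a bet on $a$ at task $t$. Let $v$ be the average of the $N$ workers' vectors $u$.

**Lemma 2.** *For all $\eta,\kappa\in(0,1)$ there is $N_0$, polynomially bounded in $1/\eta$ and $1/\kappa$, with the following property. For any $N\ge N_0$ betting strategies, there is a family of at most $2^{\kappa T}$ betting strategies $g_w$ such that, with probability at least $1-2^{-T}$, some $w=w(x,v)$ satisfies*
$$\big\|\,\mathbb E_{g_w}[u\mid x]-v\,\big\|_\infty\le\eta .$$
*If the workers always bet, so does every $g_w$.*

We call $w$ the *advice*. The last step of the proof is a boosting argument of the kind used for dense model theorems [15].

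*Proof.* The vector $v$ has at most $(N+1)^{2T}$ values. With probability at least $1-2^{-T}$, its realized value therefore satisfies $P(v\mid x)\ge(2(N+1)^2)^{-T}$. Fix such a pair $(x,v)$, and put $r^2=\ln(2(N+1)^2)/N$. Take $N$ large enough that $r<1/2$.

Let $\bar g(u\mid y)$ be the average of the workers' strategies. Let $Q$ be the law of $(y,u)$ for a uniformly random worker, conditional on $(x,v)$. Given $x$ alone, the workers are independent. Superadditivity and convexity of relative entropy give
$$D(Q\,\|\,W_x\bar g)\le\tfrac1N\ln\tfrac1{P(v\mid x)}\le r^2T,\qquad \mathbb E_Qu=v.$$

Marton's inequality [16] says that a law $\nu$ and a product law $\mu$ on $T$ coordinates have a coupling with expected Hamming distance at most $\sqrt{TD(\nu\|\mu)/2}$. Hence we can couple $y\sim W_x$ with $(y',u)\sim Q$ so that $\mathbb E\,d(y,y')\le rT$ and $u$ is independent of $y$ given $y'$.

Let $M(y'\mid y)$ independently keep each symbol with probability $1-r$, and otherwise replace it by one of the other three uniformly. For $w\in\mathbb R^{2T}$, define
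$$g_0(u\mid y)=\sum_{y'}M(y'\mid y)\bar g(u\mid y'),\qquad g_w(u\mid y)\propto g_0(u\mid y)\exp\langle w,u\rangle .$$
These strategies do not depend on $(x,v)$, and they use only bet vectors that the workers use. Set
$$\Phi(w)=\mathbb E_{y\sim W_x}\ln\sum_ug_0(u\mid y)\exp\langle w,u\rangle-\langle w,v\rangle .$$
Then $\Phi(0)=0$ and $\nabla\Phi(w)=\mathbb E_{g_w}[u\mid x]-v$. Each pure second partial derivative is an average of variances of a bit, so it is at most $1/4$.

For each $y$, apply $\ln\mathbb E_\mu\exp f\ge\mathbb E_\nu f-D(\nu\|\mu)$, with $\mu=M(y'\mid y)\bar g(u\mid y')$ and $\nu$ the coupled law of $(y',u)$ given $y$. Averaging over $y$ gives, for all $w$,
$$-\Phi(w)\le\mathbb E[-\ln M(y'\mid y)]+r^2T\le r'T,\qquad r':=r\ln\tfrac3r+\ln\tfrac1{1-r}+r^2 .$$

Start at $w=0$. Whenever a partial derivative exceeds $\eta$ in absolute value, move that coordinate by $4\eta$ in the descending direction. Each move lowers $\Phi$ by at least $2\eta^2$. The process thus reaches a suitable $w$ within $k=\lfloor\alpha T\rfloor$ moves, where $\alpha=r'/(2\eta^2)$.

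The number of possible endpoints is at most $\binom{4T+k}{k}\le(3(4+\alpha)/\alpha)^{\alpha T}$. Since $r'=O(N^{-1/3})$, this is at most $2^{\kappa T}$ for polynomially large $N$. ∎

### B. Erasing True Solutions

Assume $\omega\ge\omega_0>0$ and $0<\delta\le\omega_0$. Let $J$ contain each task independently with probability $\delta$, independently of everything else. Let $x^J$ be $x$ with the coordinates in $J$ replaced by $*$.

Let $W_*$ be uniform on the two unsure symbols, so that $W_*\le W_a/(2\omega)$. From $x^J$ alone we can draw independent *simulated signals*: use $W_*$ for $j\in J$, and use $(W_{x_j}-\delta W_*)/(1-\delta)$ otherwise. The latter is a probability law and is at least $W_{x_j}/2$. Averaging the simulated law over $J$ gives exactly $W_x$.

For a function $f$ of the signals with $|f|\le1$, let $\varphi(x^J)$ be its mean under simulated signals. Let $\varphi_0$ be its mean under $W_x$. Let $\varphi_j$ be its mean when only the $j$th factor of $W_x$ is replaced by $W_*$.

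**Lemma 3.** *For $\tau\in(0,1]$ there is $C=O(\omega_0^{-2}\tau^{-4})$ such that the following holds for all $T$, $f$, and $x$. With probability at least $1-C\delta^2$ over $J$, some $j\in J\cup\{0\}$ satisfies $|\varphi(x^J)-\varphi_j|\le\tau$.*

*Proof.* Put $\Lambda=1/(2\omega_0)$ and $\delta'=\delta/(1-\delta)$. By enlarging $C$, we may assume $\delta'\Lambda\le\tau^2/18$.

Let $\xi_j=1$ for $j\in J$ and $\xi_j=-\delta'$ otherwise. These variables are independent and centered, with variance $\delta'$. The function $\ell_j=W_*/W_{x_j}-1$ is centered under $W_{x_j}$, with variance at most $\Lambda$. The simulated law has density $\prod_j(1+\xi_j\ell_j)$ with respect to $W_x$. Hence
$$\varphi(x^J)=\sum_{L\subseteq[T]}c_L\prod_{j\in L}\xi_j,\qquad c_L=\mathbb E_{W_x}\Big[f\prod_{j\in L}\ell_j\Big].$$
Here $c_\emptyset=\varphi_0$ and $c_{\{j\}}=\varphi_j-\varphi_0$. Bessel's inequality gives $\sum_Lc_L^2\Lambda^{-|L|}\le1$. We bound three groups of terms.

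- The terms with $|L|\ge2$ have total second moment at most $(\delta'\Lambda)^2$. Their sum exceeds $\tau/3$ in absolute value with probability at most $9(\delta'\Lambda/\tau)^2$.
- Call $j$ *large* if $|c_{\{j\}}|>\tau/6$. There are at most $36\Lambda/\tau^2$ large indices, so $J$ contains two with probability at most $(36\delta\Lambda/\tau^2)^2$. The large indices outside $J$ contribute at most $6\delta'\Lambda/\tau\le\tau/3$ in absolute value.
- The other linear terms are independent, centered, and bounded by $\tau/6$, with total variance at most $\delta'\Lambda$. Bennett's inequality [17] bounds the two-sided tail at $2b$ by $2(3\nu/(2b^2))^2$ for such summands with bound $b$ and total variance at most $\nu$. So their sum exceeds $\tau/3$ in absolute value with probability at most $2(54\delta'\Lambda/\tau^2)^2$.

Outside these events, take $j$ to be the unique large index in $J$, or $0$ if there is none. ∎

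Now let $b\in\{+1,0,-1\}$ be one bet of a strategy, and take $f(y)=2q\omega\,\mathbb E[b\mid y]$. For $z=\pm1$, put
$$s(x,z)=(1-q)P(b=z\mid x)-qP(b=-z\mid x).$$
Write $e_j$ for the estimate contained in the $j$th signal.

**Lemma 4.** *For all $j\in\{0,\dots,T\}$, we have $z\varphi_j\ge s(x,z)-S$. If $b$ is never $0$, then*
$$z\varphi_j\ge s(x,z)-S+(2q-1)P(b\ne zx_je_j\mid x),$$
*where the last probability is replaced by $\omega$ when $j=0$.*

*Proof.* Let $j\ge1$. Let $P_!,P_+,P_-$ be the laws of $b$ when signal $j$ is set to $x_j!$, $x_j?$, $(-x_j)?$, respectively, and the other signals follow $W_x$. Expanding the definitions gives
$$\begin{aligned}z\varphi_j-s(x,z)+S={}&\Delta\big[(1-q)P_!(b\ne z)+qP_!(b=-z)\big]\\&+(2q-1)(1-\Delta)\big[qP_+(b=-z)+(1-q)P_-(b=z)\big].\end{aligned}$$
This is nonnegative. If $b$ is never $0$, the first bracket equals $P_!(b=-z)$, and the second claim follows from $2q-1\le1$.

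For $j=0$, add a dummy coordinate that the strategy ignores. Its estimate is independent of $b$ and takes each value with probability at least $\omega$. ∎

Finally, Shearer's inequality [18] gives $H(x^J\mid J,U)\ge(1-\delta)H(x\mid U)$ for any finite-valued pair $(x,U)$ independent of $J$. Since $H(x^J\mid J)\le(1-\delta)T$, it follows that
$$I(U;x^J)\le(1-\delta)I(U;x)+T-H(x).\tag{1}$$

**Lemma 5.** *Let $E$ be an event of probability at least $2^{-\kappa T}$ on which the advice of Lemma 2 exists and $Z$ is not $\lambda$-likely. Under the law conditioned on $E$,*
$$H(Z\mid x^J,w)\ge(\lambda\delta-4\kappa)T .$$

*Proof.* Conditioning multiplies probabilities by at most $2^{\kappa T}$, and $H(w)\le\kappa T$. Hence $H(x\mid w)\ge(1-2\kappa)T$ and $H(Z\mid w)\ge(\lambda-2\kappa)T$. Applying (1) with $U=Z$ for each $w$ gives
$$H(Z\mid w)\le H(Z\mid x^J,w)+(1-\delta)H(Z\mid w)+2\kappa T.$$
Rearranging proves the claim. ∎

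### C. Proof of Theorem 1

A worker bets on her answer exactly when $\hat p_{i,t}\ge q$. Since $s_t(q)\le1-q$ and $\omega=1-q-S$, the event is empty unless $\omega\ge\gamma$. We may therefore take $\omega_0=\gamma\le1/2$.

Set $\eta=\tau=\gamma/3$, and take $C$ from Lemma 3. Choose $\delta\le\gamma$ such that $(C+1)\delta^2\le1/2$ and $h((C+1)\delta^2)<\lambda\delta/2$. Set $\rho=\delta^2$ and $\kappa=\lambda\delta/8$, and take $N_0$ from Lemma 2. These choices can be made with the stated polynomial bounds.

Let $E$ be the event in the theorem intersected with the existence of advice. Suppose $P(E)\ge2^{-\kappa T}$, and condition on $E$. For each $t$, apply Lemmas 3 and 4 to the $t$th bet of $g_w$. Guess $Z_t$ by the sign of $\varphi(x^J)$, which depends only on $(x^J,w)$.

If $s_t(q)\ge S+\gamma$, then $s(x,Z_t)\ge S+2\gamma/3$. Thus $Z_t\varphi_j\ge2\gamma/3$ for all $j$, and the guess fails with probability at most $C\delta^2$. Including the exceptional tasks, the expected fraction of wrong guesses is at most $(C+1)\delta^2$. Fano's inequality and concavity give
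$$H(Z\mid x^J,w)\le T\,h((C+1)\delta^2)<(\lambda\delta-4\kappa)T,$$
which contradicts Lemma 5. So $P(E)<2^{-\kappa T}$, and advice fails to exist with probability at most $2^{-T}$. ∎

### D. Proof of Theorem 2

Take $q=p^{\rm high}$, and let every worker bet on every answer. Then $S=\bar p-q$ and $\omega=1-\bar p\ge\omega_0:=1-p^{\max}$.

Choose $\epsilon_1>0$ with $4\epsilon_1+h(2\epsilon_1)\le\epsilon/2$, and an integer $k$ with $(1-\omega_0)^k\le\epsilon_1/8$. Then choose $\beta,\theta>0$ with
$$4k(2\beta+4\theta/\omega_0)\le\epsilon_1,\qquad \theta<\omega_0/4,\qquad 2\theta<q-\tfrac12 .$$
Put $\zeta=(2q-1)\theta/4$ and $\gamma=\eta=\tau=\zeta/2$. We will choose $\kappa\le\omega_0\epsilon_1/16$.

Call task $t$ a *copy* at $(x,w)$, with *label* $(j,\sigma)$, if the $t$th bet of $g_w$ satisfies $P(b_t\ne\sigma e_j\mid x)\le\theta$.

Under either real or simulated signals, the estimates are independent and each takes either value with probability at least $\omega/2$. So $\sigma e_j\ne\sigma'e_{j'}$ with probability at least $\omega/2$ whenever $(j,\sigma)\neq(j',\sigma')$. Consequently, under either law, at most one label disagrees with $b_t$ with probability below $\omega/4$.

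*Step 1: Almost all tasks are copies.* Let $E$ be the event that both hypotheses of the implication hold, advice exists, and more than $2\beta T$ tasks are not copies. Suppose $P(E)\ge2^{-\kappa T}$, and condition on $E$. Guess $Z_t$ by the sign of $\varphi(x^J)$ if $|\varphi(x^J)|>2\zeta$, and abstain otherwise.

Consider a task with $m_t\ge\bar p-\gamma$, so that $s(x,Z_t)-S\ge-\zeta$. Lemma 4 gives $Z_t\varphi_j\ge-\zeta$ for all $j$. It gives $Z_t\varphi_j\ge3\zeta$ unless $t$ is a copy whose label has index $j$. Outside the exceptional event of Lemma 3, the guess is therefore never wrong. Moreover, it abstains only if $t$ is a copy whose index lies in $J$.

Take $\rho=\delta^2$, and put $a=(C+1)\delta^2$. The expected fraction of wrong guesses is at most $a$, and that of abstentions is at most $(1-2\beta)\delta+a$. We recover $Z$ from the error indicators and one bit per abstention. For $a\le1/2$, this gives
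$$H(Z\mid x^J,w)\le\big((1-2\beta)\delta+a+h(a)\big)T .$$
Choose $\delta$ and then $\kappa$ so small that $a+h(a)+4\kappa<\beta\delta$, and take $N_0$ from Lemma 2. This contradicts Lemma 5 with $\lambda=1-\beta$. Hence $P(E)<2^{-\kappa T}$.

*Step 2: The labels are close to a short list.* Fix $w$. Let $X_w$ be the set of $x$ with at most $2\beta T$ non-copies. Let $A(x)$ be the vector of labels, with $\perp$ at non-copies.

In this step, erase at rate $\omega_0$. From $x^J$, guess for each task the label whose simulated disagreement probability is below $\omega/4$, or $\perp$ if there is none. The simulated law averages to $W_x$. By Markov's inequality, a copy's label is thus missed with probability at most $4\theta/\omega_0$. For $x\in X_w$, the guess has expected distance at most $\epsilon_1T/(4k)$ from $A(x)$.

Take any $X\subseteq X_w$ of uniform measure at least $2^{-2\kappa T}$. Let $x^{(0)}$ be uniform on $X$. Obtain $x^{(l+1)}$ by drawing a fresh $J$ and choosing uniformly among the points of $X$ that agree with $x^{(l)}$ outside $J$.

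Both points are uniform on $X$, each is independent of $J$, and they produce the same guess. The triangle inequality gives $\mathbb E\,d(A(x^{(0)}),A(x^{(k)}))\le\epsilon_1T/2$. So this distance is at most $\epsilon_1T$ with probability at least $1/2$. On the other hand, data processing and (1), iterated $k$ times, give
$$I(x^{(0)};x^{(k)})\le\big((1-\omega_0)^k+2\kappa/\omega_0\big)T\le\epsilon_1T/4 .$$

Let $P_0$ be the probability that two independent uniform points of $X$ have label vectors within $\epsilon_1T$. Data processing for this event gives $\frac12\log_2(1/P_0)-1\le\epsilon_1T/4$. Hence some label vector is within $\epsilon_1T$ of $A(x)$ on a subset of $X$ of measure at least
$$2^{-\epsilon_1T/2-2-2\kappa T}\ge2^{-\epsilon_1T},$$
provided that $T\ge T_0:=8/\epsilon_1$.

Starting from $X_w$, repeatedly remove such subsets until the remainder has measure below $2^{-2\kappa T}$. This takes at most $2^{\epsilon_1T}$ rounds. Over all $w$, we obtain at most $2^{2\epsilon_1T}$ label vectors, and the remainders have total measure at most $2^{-\kappa T}$.

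*Step 3: The labels nearly form a permutation.* On a copy with label $(j,\sigma)$, the fraction of workers who report $\sigma x_j$ is at least $\bar p-\theta-\eta>1/2$. Thus $Z_t=\sigma x_j$.

Fill in the entries $\perp$ of each listed vector arbitrarily, and read the vector as a map $x\mapsto(\sigma_tx_{j_t})_t$. Outside the exceptional events so far, the hypotheses of the implication place $Z$ within $(\epsilon_1+2\beta)T\le2\epsilon_1T$ of the image of $x$ under a listed map.

Discard the maps that use fewer than $(1-\epsilon/2)T$ distinct indices. At most $2^{(1-\epsilon/2+2\epsilon_1+h(2\epsilon_1))T}\le2^{(1-2\epsilon_1)T}$ strings lie within $2\epsilon_1T$ of their ranges. Those that are not $(1-\beta)$-likely have total probability at most $2^{(\beta-2\epsilon_1)T}\le2^{-\kappa T}$.

Each remaining map becomes a signed permutation after changing at most $\epsilon T/2$ entries. These permutations form $\Pi$. The final distance is at most $\epsilon T$, and the total failure probability is at most $2^{-T}+3\cdot2^{-\kappa T}$. ∎

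### E. Proofs of Theorem 3 and the Corollaries

**Lemma 6.** *Fix $\gamma,\rho>0$, finitely many thresholds, and a positive lower bound on $\bar p-1/2$. For large odd $N$, honest reports make $Z$ uniform. With probability $1-2^{-\Omega(T)}$, at each threshold they satisfy $|S_{\tilde F}(q)-S_F(q)|\le\gamma/2$, and $|s_t(q)-S_F(q)|\le\gamma/2$ on all but $\rho T$ tasks.*

*Proof.* Uniformity follows from sign symmetry and independence across tasks. The variables $\mathbf 1\{p_{i,t}\ge q\}(\mathbf 1\{e_{i,t}=x_t\}-q)$ are independent and bounded, with mean $S_F(q)$. By Hoeffding's inequality, for large $N$, each task has $Z_t=x_t$ and the required scores with probability at least $1-\rho/2$. Applying Hoeffding's inequality across tasks, and to $S_{\tilde F}$, finishes the proof. ∎

*Proof of Corollary 1.* In case (a), $G$ is below $F$ in the increasing convex order. Strassen's theorem [19] gives a coupling of $p'\sim G$ and $p\sim F$ with $\mathbb E[p\mid p']\ge p'$. Each worker draws $p'$ given $p$, and adds noise that reduces her accuracy given $p'$ to $p'$.

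In case (b), choose $q$ and $\gamma>0$ with $S_G(q)\ge S_F(q)+2\gamma$. Then $G$ has mean above $1/2$. Apply Theorem 1 with $\lambda=(1-R)/2$, and let $\kappa$ be half its exponent. Consider the event that the score condition of Theorem 1 holds and $Z$ is $\lambda$-likely under $F$ for no plan in the catalog. A union bound over the shortlist gives it probability at most $2\cdot2^{-\kappa T}$ under collusion. Lemma 6 gives it probability $1-2^{-\Omega(T)}$ for an honest $G$-crowd, since only $2^{(R+\lambda)T}$ strings are excluded. ∎

*Proof of Theorem 3.* Write $V(F)$ for the average of $S_F$ over $\mathcal Q$, and $V(p)$ when $F$ is a point mass. The function $V(p)$ is nonnegative and strictly increasing. Also,
$$V(F)\ge2\int_{1/2}^1S_F(q)\,dq\ge V_0:=(p^{\rm high}-1/2)^2.$$
Take $\gamma\le\epsilon/3$ small, as specified in part (c). Take $\rho\le\gamma$ from Theorem 1, and let $\kappa$ be a third of its exponent. Choose $K\ge c/\gamma$ with $K(V(p^{\rm high})-V(p^{\rm low}))\ge c$.

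*(a)* We bound $|\mathcal B|$ by the method of types. Condition on the counts of the $2|\mathcal G|$ possible values of $(p_{i,t},e_{i,t}x_t)$. Given these counts, the law of $Z$ under a fixed plan does not depend on $F$. Hence $\sum_z\sup_FP_F(Z=z)\le(NT+1)^{2|\mathcal G|}$, and
$$|\mathcal B|\le(NT+1)^{2|\mathcal G|}\,2^{(R+\lambda)T}.$$
By Lemma 6, the honest rejection probability $P_{\rm rej}$ tends to zero as $T$ grows.

Suppose all workers except $i$ are honest. Then $Z_t=x_t$ regardless of her report, except with probability $\nu=2^{-\Omega(N)}$. Her honest payoff is at least $KV(F)-c-K(\nu+P_{\rm rej})$.

For an arbitrary deviation, let $KA$ be her average reward when computed against $x$ and without the audit. Her actual expected reward is at most $K(\mathbb EA_+ +\nu)$. Given her observations and coins, the solutions are independent. So $A$ has conditional variance at most $1/T$ and conditional mean at most $T^{-1}\sum_tV(p'_t)$. Here $p'_t=p_{i,t}$ if she exerted effort, and $p'_t=p^{\rm low}$ otherwise.

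By the choice of $K$, her expected payoff is at most $KV(F)-c+K(\nu+T^{-1/2})$. Part (a) follows for large $N$ and $T$.

*(b)* Suppose the audit accepts and $S_{\tilde F}(q)>S_F(q)+2\gamma$ for some $q\in\mathcal Q$. Then the event of Theorem 1 occurs for some shortlisted plan. This has probability at most $2|\mathcal Q|\,2^{\kappa T}2^{-3\kappa T}\le2^{-\kappa T}$ for large $T$. Since $S_{\tilde F}-S_F$ is 1-Lipschitz, a bound of $2\gamma$ on $\mathcal Q$ gives a bound of $3\gamma$ on $[1/2,1]$.

*(c)* Let $KY$ be the average reward per worker and task. For large $N$ and $T$, the payoff assumption and part (a) give $\mathbb EY\ge V(F)-2\gamma$.

Let $\mathcal A$ be the event that the audit accepts and $S_{\tilde F}\le S_F+2\gamma$ on $\mathcal Q$. Put $f=S_F-S_{\tilde F}$, and let $L$ be the average of $|f|$ over $\mathcal Q$. On $\mathcal A$,
$$Y\le V(\tilde F)+2\gamma,\qquad L\le V(F)-V(\tilde F)+4\gamma .$$
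Outside $\mathcal A$, part (b) shows that $Y=0$ except with probability at most $\gamma$. Since $Y\le1$ always, these bounds give
$$V_0\,P(\mathcal A^c)+\mathbb E[L\mathbf 1_{\mathcal A}]\le9\gamma .$$

On $[1/2,\infty)$ we have $\|f\|_1\le(L+\gamma)/2$, and $f'=F-\tilde F$ has total variation at most $2$. Comparing $f'$ with its difference quotient at step $\sqrt\gamma$ yields $\|f'\|_1\le2\|f\|_1/\sqrt\gamma+\sqrt\gamma$. Thus
$$\mathbb E\|F-\tilde F\|_1\le11\sqrt\gamma+9\gamma/V_0 .$$
Both distributions are supported on $\mathcal G$. The regret is therefore at most $\|F-\tilde F\|_1$ divided by the smallest gap in $\mathcal G$, and it is zero if $|\mathcal G|=1$. Choosing $\gamma$ small in terms of $\epsilon$, $V_0$, and this gap proves (c). ∎

*Proof of Corollary 2.* Apply Theorem 2 with tolerance $\epsilon/2$, obtaining $\beta,\gamma',\rho',\kappa'$. Take $0<R<\min(\beta,\epsilon/2)$ and $\lambda=1-\beta$. Apply Theorem 3 with tolerance at most $\min(\rho',\epsilon\gamma'/8)$, and decrease $\kappa$ below $\kappa'/2$.

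By part (c) and Markov's inequality, with probability at least $1-\epsilon/2$ the audit accepts and the mean of $\tilde F$ is at least $\bar p-\gamma'/2$. The audit at $q=1/2$ then gives $m_t\ge\bar p-\gamma'$ on all but $\rho'T$ tasks. It also ensures that $Z$ is not $(1-\beta)$-likely for the selected plan.

Apply Theorem 2 with a union bound over the shortlist. The union of the sets $\Pi$ over the catalog has size at most $2^{\epsilon T}$. ∎
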